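# Oracle Regression Distilled from a Robust Fit in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized distillation sparsifies a robust regression by running a SCAD path on its fitted values. Its existing oracle theory holds in fixed dimension and concerns a local minimizer that the algorithm is assumed to find. We show that the estimator actually selected on the path equals the oracle projection. In fixed dimension this holds for general designs. For Gaussian designs it holds when the numbers of covariates and of nonzero slopes are both proportional to the sample size, for every ratio $p/n<1$. The initial fit may be any equivariant estimator and need not be consistent. With an MM fit, slopes of the optimal order $\sqrt{\log p/n}$ are recovered under any contamination fraction below $(1-p/n)/2$. The oracle projection has an exact $F$ pivot whatever the error law. Above a curvature threshold, which is sharp over stationary paths, the information criterion needs no $\log p$ factor: its multiplier may diverge arbitrarily slowly. Oracle efficiency extends to all $p=o(n)$ and, in general, no further.

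## 1 Introduction

A robust fit on many covariates is hard to read, and when the number of covariates is a fixed fraction of the sample size it is also inconsistent. It is then unclear whether a sparse summary of the fit says anything reliable about the true model.

Shin and Park (2026) summarize a robust slope estimate $\tilde\beta$ by computing a coordinate-descent path for

$$
Q_\lambda(\beta)=\frac1{2n}\|X\tilde\beta-X\beta\|^2+\sum_{j=1}^p p_\lambda(|\beta_j|),\tag{1}
$$

where $p_\lambda$ is the SCAD penalty of Fan and Li (2001). They choose a state by a generalized information criterion (GIC). For fixed $p$ and a $\sqrt n$-consistent $\tilde\beta$, their Theorems 1 and 2 show that the projection of $\tilde\beta$ on the true support is a local minimizer of (1) with an oracle limit law. Their Proposition 2 gives selection consistency if the path is assumed to contain a suitable state. Path inclusion, the law of the selected coefficients, and growing dimension are left open.

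This paper addresses all three questions. The main result, Theorem 3, is a finite-sample bound on the probability that the selected estimator differs from the oracle projection. It needs no rate for the initial fit, and no independence, symmetry or moments among the errors.

### 1.1 Related work

Criterion (1) belongs to the family of quadratic surrogates (Wang and Leng 2007; Lee, Kim and Kwon 2012), whose theory starts from a consistent initial estimator. For penalized robust losses, oracle properties are known in fixed dimension (Smucler and Yohai 2017) and in high dimension (Li, Peng and Zhu 2011; Loh 2017). Loh allows $p\gg n$, but these results all require the number of nonzero slopes to be $o(n)$. In proportional dimension, El Karoui et al. (2013), Donoho and Montanari (2016), Lei, Bickel and El Karoui (2018) and Bellec, Shen and Zhang (2022) study the risk and normality of convex M-estimators.

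Kim and Kwon (2012) give conditions under which the oracle is the only local minimizer of a concave-penalized least-squares problem. Theorem 1(a) is a version of their result, included with a proof. Consistency theorems for information criteria with Gaussian noise use a multiplier of order at least $\log p$ (Wang, Li and Leng 2009; Fan and Tang 2013; Wang, Kim and Li 2013). Their proofs compare each path state with an unpenalized refit, which is also the idea behind Theorem 1(b). To remove the logarithm we keep the shrinkage. That shrinkage can offset adaptive selection was observed for the lasso by Lockhart et al. (2014).

Rotational representations under Gaussian designs appear in El Karoui et al. (2013) and, with a distinguished signal direction, in Zhao, Sur and Candès (2022). We need a version conditional on the empirical Gram matrix, because (1) reuses that matrix. That spherical symmetry suffices for exact Student laws is classical (Efron 1969).

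Relative to this work, we make four contributions. First, we bound the GIC at all stationary points of (1) at once, with no $\log p$ factor. Second, we find the exact conditional law of the input to the second stage. Third, we combine these into an oracle theorem for high-breakdown fits with proportional dimension and sparsity. Fourth, we determine the range of dimensions in which oracle efficiency survives.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. Proofs are in Appendix A.

## 2 Penalized distillation

### 2.1 The estimator

Let $y=\alpha_0\mathbf 1+X_0\beta_0+\varepsilon$, and let $X$ be the column-centered version of the $n\times p$ design $X_0$. Put $W=X^\top X$ and $G=W/n$, and let $\mu>0$ and $\Lambda$ be the extreme eigenvalues of $G$. Write $\mathcal A=\operatorname{supp}\beta_0$, $\mathcal Z=\mathcal A^c$, $s=|\mathcal A|$ and $m=\min_{j\in\mathcal A}|\beta_{0j}|$, with $0<s<p$.

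The *oracle projection* $\beta^{\rm ora}$ minimizes $\mathrm{RSS}(\beta)=\|X(\tilde\beta-\beta)\|^2$ over vectors supported on $\mathcal A$. Set

$$
g=G(\tilde\beta-\beta^{\rm ora}),\qquad m_\circ=\min_{j\in\mathcal A}|\beta^{\rm ora}_j|,
$$

so that $g_{\mathcal A}=0$. The SCAD penalty with constant $a>2$ satisfies

$$
p_\lambda'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\}\ge(\lambda-t/a)_+ .\tag{2}
$$

A vector $\beta$ is *stationary at $\lambda$* if $z=G(\tilde\beta-\beta)$ satisfies $z_j=\operatorname{sign}(\beta_j)p'_\lambda(|\beta_j|)$ when $\beta_j\ne0$, and $|z_j|\le\lambda$ otherwise.

### 2.2 Path, selector and scale

A *stationary path* consists of a grid $\lambda_1>\dots>\lambda_K>0$, with $\lambda_1\ge\|G\tilde\beta\|_\infty$ and $\lambda_{k+1}\ge\lambda_k/2$, and one stationary point at each grid value. The grid may depend on the data. Algorithm 1 of Shin and Park produces such a path when its sweeps are run to convergence. We work in exact arithmetic with zero solver tolerance.

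The selected estimator $\hat\beta$ minimizes

$$
\mathrm{GIC}(\beta)=\mathrm{RSS}(\beta)+\omega\|\beta\|_0
$$

over the path. Shin and Park take $\omega=a_n\hat\sigma^2$, with $a_n=\kappa\log n$ and $\hat\sigma$ a residual scale. Our theorems allow any data-dependent $\omega$. Residual scales can degenerate at large $p/n$, so we also consider $\omega=a_n\hat\tau^2$, where

$$
\hat\tau=\text{the }\lceil p/2\rceil\text{-th smallest of }\ |\tilde\beta_j|\big/\sqrt{(W^{-1})_{jj}},\quad j=1,\dots,p.\tag{3}
$$

## 3 Theoretical properties

### 3.1 Assumptions

The following assumptions are used from Section 3.3 onward.

**(B1)** The rows of $X_0$ are i.i.d. Gaussian with covariance $\Sigma$, whose eigenvalues lie in $[1/K_0,K_0]$. Also $p+1\le\gamma n$ for a constant $\gamma<1$.

The covariance is unknown. No irrepresentable condition is imposed, and (1) need not be convex.

**(B2)** There is a deterministic subspace $L$ of vectors supported on $\mathcal A$ such that $\varepsilon$ and $X_0$ are conditionally independent given $(X_0\ell)_{\ell\in L}$.

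The choice $L=\{0\}$ allows any error vector independent of the design. The choice $L=\operatorname{span}(\beta_0)$ also allows an adversary to inspect the signal $X_0\beta_0$ and all clean responses before replacing some of them. Larger $L$ allows heteroscedasticity in the active covariates.

**(B3)** The initial fitted vector is a measurable function $\mathcal T(V,y)\in V$ of $y$ and $V=\operatorname{col}[\mathbf 1,X_0]$, and $\mathcal T(V,y+v)=\mathcal T(V,y)+v$ for $v\in V$.

This is affine and regression equivariance. It holds for M-, S-, MM-, trimmed least-squares and quantile fits, with ties broken as a function of $V$ and the least-squares residual.

### 3.2 Finite-sample selection for an arbitrary design

Let $\xi_1\ge\xi_2\ge\cdots$ be the ordered values of $\sqrt n|g_j|$, $j\in\mathcal Z$, with $\xi_j=0$ for $j>p-s$. Put

$$
\theta=\min(1,a\mu/2),\qquad \lambda_-=\|g\|_\infty/\theta,\qquad \lambda_+=\theta m_\circ/(2a).
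$$

**Theorem 1 (Deterministic path inclusion and selection).** *Let $m_\circ>0$ and $0\le\omega\le n\mu m_\circ^2/4$.*

*(a) At every positive $\lambda\in[\lambda_-,\lambda_+]$, the only stationary point is $\beta^{\rm ora}$. If $\min_jG_{jj}>1/(a-1)$, cyclic coordinate descent converges to it from any start.*

*(b) If $\omega\ge2n\|g\|_\infty^2/\mu$, then $\beta^{\rm ora}$ is the unique minimizer of the GIC over $\mathbb R^p$.*

*(c) Suppose that $m_\circ\ge16a(\Lambda+1)\|g\|_\infty/\mu$ and that, for some $\Delta\ge0$, $\zeta>0$ and $\varrho\in(0,1]$,*

$$
\xi_j^2-\xi_l^2\le\Delta\log(el/j)\quad\text{for all }1\le j\le l,\tag{4}
$$

$$
\delta^\top G\delta\ge(1/a+\zeta)\|\delta\|^2\quad\text{whenever }\|\delta_{\mathcal Z}\|_0\le\varrho p.\tag{5}
$$

*Let $q=\lceil4\Lambda^2/\zeta^2\rceil$. If*

$$
\omega\ge\Delta\max\{2\mu^{-1}\log(e^2/\varrho),\ 6\zeta^{-1}(3+\log q)\},
$$

*then $\beta^{\rm ora}$ has a smaller GIC than every other vector that is stationary at some $\lambda>0$.*

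*If $2\lambda_-\le\lambda_+$ and the conditions of (b) or (c) hold, then $\hat\beta=\beta^{\rm ora}$ on every stationary path with $\lambda_K\le\lambda_+$.*

Part (b) charges for the largest squared score, which is typically of order $\log p$. Part (c) charges only for the spacings of the squared scores, which we show to be of constant order.

**Corollary 1 (Fixed dimension).** *Let $p$ and $\beta_0$ be fixed, $G\to M\succ0$ and $\tilde\beta-\beta_0=O_p(n^{-1/2})$. Suppose that $\omega\to\infty$ and $\omega/n\to0$ in probability, and that $\lambda_K\le\min\{1,a\lambda_{\min}(M)/2\}\,m/(4a)$. Then $P(\hat\beta=\beta^{\rm ora})\to1$.*

Thus the limit theorem of Shin and Park holds for the selected coefficients, provided only that the grid descends below a fixed positive level. Their path-inclusion hypothesis and their rate condition on $\lambda_n$ are not needed.

### 3.3 Exact law of the oracle projection

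Let $b\in L$ be such that $Xb$ is the orthogonal projection of $X(\tilde\beta-\beta_0)$ on $XL$. Define

$$
\beta^*=\beta_0+b,\quad m_*=\min_{j\in\mathcal A}|\beta^*_j|,\quad R=\|X(\tilde\beta-\beta^*)\|,\quad \nu=p-\dim L,\quad \tau=R/\sqrt\nu .
$$

We call $\tau$ the *effective noise level*. If $L=\{0\}$, then $\beta^*=\beta_0$. If $L=\operatorname{span}(\beta_0)$, then $\beta^*$ is a multiple of $\beta_0$.

**Theorem 2 (Exact conditional law).** *Assume (B1)–(B3).*

*(a) Given $(W,b,R)$, the vector $W^{1/2}(\tilde\beta-\beta^*)$ is uniform on the sphere of radius $R$ in $\mathcal E=(W^{1/2}L)^\perp$.*

*(b) Let $H$ be a fixed $r\times s$ matrix of rank $r$ with $H\ell_{\mathcal A}=0$ for all $\ell\in L$, and put $d=H(\beta^{\rm ora}-\beta_0)_{\mathcal A}$. Given $(W,b,R)$ with $R>0$,*

$$
\frac{d^\top(HW_{\mathcal{AA}}^{-1}H^\top)^{-1}d/r}{\mathrm{RSS}(\beta^{\rm ora})/(p-s)}\sim F_{r,\,p-s}.
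$$

*If $r=1$ and $\nu\to\infty$, then $d/\{\tau(HW_{\mathcal{AA}}^{-1}H^\top)^{1/2}\}\to N(0,1)$ in distribution.*

The discarded coordinates therefore supply an exact standard error, with $p-s$ degrees of freedom. No sandwich or density estimate is required.

### 3.4 Oracle property of the selected estimator

For a constant $\zeta_0>0$, consider the curvature condition

$$
a\,\lambda_{\min}(\Sigma)\big(1-\sqrt{s/n}\big)^2\ge1+\zeta_0.\tag{6}
$$

It does not involve $p$, and it can always be met by increasing $a$. With $a=3.7$ it holds for $\Sigma=I$ and $s\le n/5$, and for AR(1) correlation $0.5$ and $s\le0.009n$.

**Theorem 3 (Oracle property in proportional dimension).** *Assume (B1)–(B3). There are constants $C,c>0$, depending only on $a,\gamma,K_0,\zeta_0$, such that for each $x\ge1$ the following holds with probability at least $1-Ce^{-x}-Ce^{-cn}$, simultaneously for all stationary paths and all $\omega$. Suppose that*

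$$
nm_*^2\ge C\tau^2(x+\log p),\qquad \lambda_K\le m_*/C,\qquad \omega\le nm_*^2/C,
$$

*and that either*

*(a) $\omega\ge C\tau^2(x+\log p)$, or*

*(b) $\omega\ge C\tau^2x$ and (6) holds.*

*Then $\hat\beta=\beta^{\rm ora}$ and $\operatorname{sign}\hat\beta=\operatorname{sign}\beta^*$. In particular, $\operatorname{supp}\hat\beta=\mathcal A$.*

Suppose that (6) holds, $\tau=O_p(1)$ and $m_*$ is bounded below. Then the fixed-dimension tuning conditions of Shin and Park suffice unchanged for all $p+1\le\gamma n$: the scale $\hat\sigma$ is bounded above and below, $a_n\to\infty$, and $a_n=o(n)$. Also, the confidence sets of Theorem 2(b), computed from $\hat\beta$ and its support, have coverage error at most $P(\hat\beta\ne\beta^{\rm ora})$ when $R>0$ almost surely.

It remains to bound and estimate $\tau$. Let $\rho_1\le\rho_0$ be even continuous losses that vanish at zero, are nondecreasing on $[0,\infty)$, and equal one outside a bounded interval. The S-fit with constant $b_0$ minimizes

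$$
\sigma(r)=\inf\Big\{\sigma>0:\sum_i\rho_0(r_i/\sigma)\le b_0n\Big\}
$$

over residual vectors $r$. Call the minimum $\tilde\sigma$. An MM-fit is any fit at which $\sum_i\rho_1(r_i/\tilde\sigma)$ is no larger than at the S-fit (Yohai 1987). It is the S-fit if $\tilde\sigma=0$.

**Proposition 1 (Effective noise level).** *Assume (B1).*

*(a) Take an S- or MM-fit with $\eta<b_0<1-\gamma-\eta$. With probability at least $1-Ce^{-cn}$, for every $B>0$ and every $\varepsilon$ having at most $\eta n$ entries larger than $B$ in absolute value,*

$$
\|X(\tilde\beta-\beta_0)\|\le CB\sqrt n .
$$

*The same holds for least absolute deviations, and for Huber regression with threshold at most $2B$, if $\eta\le\eta_0$, where $\eta_0>0$ depends only on $\gamma$. The constants depend only on $\gamma,\eta,b_0$ and the losses.*

*(b) If (B2)–(B3) hold and $s\le p/3$, then $P(\tau/t\le\hat\tau\le t\tau)\ge1-12/t$ for all $t\ge1$.*

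When $p\asymp n$, part (a) gives $\tau\le CB$. In this regime a bounded initial fit is enough for the oracle property.

**Corollary 2 (Recovery under gross contamination).** *Assume (B1)–(B3), $p\ge\gamma_0n$ for a constant $\gamma_0>0$, and $s\le p/3$. Let the fit be as in Proposition 1(a), and let the errors satisfy its condition with probability tending to one. Suppose that $L=\{0\}$, or that $L=\operatorname{span}(\beta_0)$ and $\|\beta_0\|\ge CB$. Take $\omega=a_n\hat\tau^2$ and assume*

$$
m\ge CB\sqrt{\log p/n},\qquad \lambda_K\le m/C,\qquad a_n=o(nm^2/B^2),
$$

*where $C$ is a sufficiently large constant. If $a_n/\log p\to\infty$, or if (6) holds and $a_n\to\infty$, then*

$$
P(\hat\beta=\beta^{\rm ora},\ \operatorname{sign}\hat\beta=\operatorname{sign}\beta_0)\to1 .
$$

The order $\sqrt{\log p/n}$ is necessary for every method, even with clean Gaussian errors (Wainwright 2009). The choice $b_0=(1-\gamma)/2$, a dimension correction of the kind used by Maronna and Yohai (2010), allows every $\eta<(1-\gamma)/2$. When $p/n\to\gamma$, this limit is the largest breakdown point of a regression-equivariant estimator.

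For $s=o(n)$, condition (6) asks that $\lambda_{\min}(\Sigma)$ exceed $1/a$. This threshold cannot be lowered in a statement about all stationary paths.

**Proposition 2 (Sharpness of the curvature threshold).** *Assume (B1)–(B3) with $\Sigma=vI$ for a constant $v<1/a$. Let $s$ be fixed, $p\to\infty$, $\tau>0$ almost surely, and $nm_*^2/(\tau^2\log p)\to\infty$ in probability. For each $\epsilon>0$, with probability tending to one, some stationary point with one false slope has a smaller GIC than $\beta^{\rm ora}$ for all $\omega\le(2-\epsilon)\tau^2\log p$.*

### 3.5 Oracle efficiency and its boundary

Now let the errors be i.i.d. with density $f$ and independent of the design, and take $L=\{0\}$. By Theorem 2(b), $\tau^2$ is the variance factor of the oracle projection. For fixed $s$, an M-fit with score $\psi$ on the true support has the factor

$$
c_\rho=\sigma_0^2\,\frac{\mathrm E\psi^2(e_1/\sigma_0)}{\{\mathrm E\psi'(e_1/\sigma_0)\}^2},\qquad e=\varepsilon-\alpha_*\mathbf 1,
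$$

where $\sigma_0>0$ is the limiting scale and $\alpha_*$ is the limiting intercept shift.

**Theorem 4 (Range of oracle efficiency).** *In this setting assume (B1), (B3) and $p\to\infty$.*

*(a) Let $p/n\to0$. Let $\psi$ be bounded, Lipschitz and $C^1$ outside a finite set, with $t\psi'(t)$ bounded and $\mathrm E\psi'(e_1/\sigma_0)\ne0$. Suppose that the initial residuals solve $[\mathbf 1,X_0]^\top\psi(r/\tilde\sigma)=0$, and that $\tilde\sigma\to\sigma_0$ and $\|r-e\|^2/n\to0$ in probability. Then $\tau^2\to c_\rho$ in probability.*

*(b) Let $p/n\to\gamma_1\in(0,1)$. Let $f$ be positive and non-Gaussian, with finite variance, Fisher information $\mathcal I$, and $(\log f)''$ bounded and continuous. There is $c>0$, depending only on $f$ and $\gamma_1$, such that every rule satisfying (B3) has*

$$
\liminf_n P(\tau^2>1/\mathcal I+c)>0 .
$$

Part (a) asks only for consistency of the initial fit, with no rate. Smucler (2019) gives conditions for this for S- and MM-estimators when $p/n\to0$. For part (b), consider logistic errors and their bounded likelihood score. Then $c_\rho=1/\mathcal I$, so the oracle variance is lost at every positive ratio $p/n$. A robust refit on the selected support restores it. Such variance inflation is known for convex M-estimators (Donoho and Montanari 2016); the argument here covers all equivariant rules.

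Table 1 collects the scope of the results.

**Table 1.** Scope of the guarantees.

| Guarantee | Applies to | Key conditions | Not covered |
|---|---|---|---|
| Path inclusion and selection (Thm. 1, Cor. 1) | any full-rank design and initial fit | bounds on $g$ and $m_\circ$ | positive solver tolerance |
| Exact law (Thm. 2) | any equivariant fit | (B1)–(B3) | non-Gaussian designs |
| Oracle property (Thm. 3, Cor. 2) | the selected estimator | (B1)–(B3); (6) to drop $\log p$ | adversaries who see the whole design |
| Efficiency (Thm. 4) | the oracle projection | i.i.d. errors | the exact loss when $p\asymp n$ |

## 4 Conclusions and discussion

The estimator returned by penalized distillation is the oracle projection, and under a Gaussian design this remains true after the initial fit has ceased to be consistent. Equivariance spreads the initial error evenly over the directions in which the errors carry no information about the design. The second stage therefore faces spherical noise, whatever the original error law. SCAD shrinkage then limits the fidelity gained per false slope to a constant multiple of $\tau^2$.

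The work has three main limitations. The probabilistic results in growing dimension use Gaussian covariates and do not cover contaminated rows. The constants are not optimized, and they deteriorate as $\gamma\to1$. Finally, $p\ge n$ requires a screen. If the screen is computed on an independent sample and returns a proper superset of $\mathcal A$ of size at most $\gamma n-1$, Theorem 3 applies conditionally on it. Screening on the same sample remains open.

## Appendix A Proofs

We use the following standard bound (Davidson and Szarek 2001). The singular values of an $N\times k$ standard Gaussian matrix lie in $[\sqrt N-\sqrt k-t,\ \sqrt N+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$. Constants $C,c$ may change from line to line.

### A.1 Proof of Theorem 1 and Corollary 1

For $\beta\in\mathbb R^p$ write $\delta=\beta-\beta^{\rm ora}$, $T=\mathcal Z\cap\operatorname{supp}\beta$ and $k=|T|$. Then $z=g-G\delta$ and $\delta_{\mathcal Z}=\beta_{\mathcal Z}$.

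*(i) A basic inequality.* Let $\vartheta\in(0,1]$, and let $\beta$ be stationary at $\lambda\le\vartheta m_\circ/(2a)$. For $j\in\mathcal Z$, (2) gives $\delta_jz_j\ge\vartheta\lambda|\delta_j|-\vartheta\delta_j^2/a$.

If $j\in\mathcal A$ and $z_j\neq0$, then $|\beta_j|<a\lambda$, so $|\delta_j|\ge m_\circ-a\lambda\ge a\lambda/\vartheta$. Hence $|\delta_jz_j|\le\lambda|\delta_j|\le\vartheta\delta_j^2/a$. Summing in $\delta^\top G\delta=\delta^\top(g-z)$ yields

$$
\delta^\top G\delta-\frac\vartheta a\|\delta\|^2\le\sum_{j\in T}(|g_j|-\vartheta\lambda)|\delta_j|.\tag{7}
$$

*(ii) Part (a).* The oracle is stationary, because $\|g\|_\infty\le\lambda$ and $m_\circ>a\lambda$. For any stationary point, apply (7) with $\vartheta=\theta$. The left side is at least $\mu\|\delta\|^2/2$ and the right side is nonpositive, so $\delta=0$.

If $G_{jj}>1/(a-1)$ for all $j$, each scalar problem is strongly convex. Each update is then a continuous map that lowers $Q_\lambda$ by at least a constant times the squared step. Since $Q_\lambda$ is nonnegative and coercive, the iterates are bounded and the steps tend to zero. Every limit point is thus fixed by all updates, hence stationary, hence equal to $\beta^{\rm ora}$.

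*(iii) Part (b).* For any $\beta$,

$$
\mathrm{RSS}(\beta)-\mathrm{RSS}(\beta^{\rm ora})=n(\delta^\top G\delta-2g^\top\delta).
$$

At most $\|\delta\|^2/m_\circ^2$ active coordinates of $\beta$ vanish. The upper bound on $\omega$ therefore gives

$$
\mathrm{GIC}(\beta)-\mathrm{GIC}(\beta^{\rm ora})\ge\tfrac34n\mu\|\delta\|^2-2ng^\top\delta+\omega k .
$$

This is positive for $\delta\ne0$ as soon as

$$
2ng^\top\delta\le\tfrac12n\mu\|\delta\|^2+\omega k.\tag{8}
$$

Since $2g^\top\delta\le\mu\|\delta\|^2/2+2\|g_T\|^2/\mu$, a sufficient condition for (8) is

$$
2n\|g_T\|^2/\mu\le\omega k.\tag{9}
$$

This proves (b).

*(iv) Part (c).* Let $\beta$ be stationary at $\lambda$. Inequality (8) is trivial for $k=0$, so assume $k\ge1$. There are three cases.

*Case 1: $k>\varrho p$.* Taking $l=p$ in (4) gives $\xi_j^2\le\Delta\log(ep/j)$. Hence

$$
n\|g_T\|^2\le\Delta k\log(e^2p/k)\le\Delta k\log(e^2/\varrho),
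$$

and (9) holds.

*Case 2: $\lambda>m_\circ/(2a)$.* By (2) and $z=g-G\delta$,

$$
\lambda\|\delta_{\mathcal Z}\|_1-\|\delta\|^2/a\le\delta_{\mathcal Z}^\top z_{\mathcal Z}\le\|g\|_\infty\|\delta_{\mathcal Z}\|_1+\Lambda\|\delta\|^2 .
$$

Here $\|g\|_\infty\le\lambda/2$, so $\|\delta_{\mathcal Z}\|_1\le2(\Lambda+1)\|\delta\|^2/\lambda$. Consequently

$$
2g^\top\delta\le8a(\Lambda+1)\frac{\|g\|_\infty}{m_\circ}\|\delta\|^2\le\frac\mu2\|\delta\|^2,
$$

which gives (8).

*Case 3: $k\le\varrho p$ and $\lambda\le m_\circ/(2a)$.* Put $t=\sqrt n\lambda$ and

$$
E_1^2=\sum_{j\le k}(\xi_j-t)_+^2,\qquad E_2^2=\sum_{j\le k}(\xi_j-\xi_{qk})^2 .
$$

By (5), (7) with $\vartheta=1$, and Cauchy–Schwarz,

$$
\sqrt n\|\delta\|\le E_1/\zeta.\tag{10}
$$

Next we show that $t$ cannot lie far below $\xi_{qk}$. Since $|z_j|\le\lambda$, we have $(|g_j|-\lambda)_+\le|(G\delta)_j|$ for every $j$. Therefore

$$
qk(\xi_{qk}-t)_+^2\le\sum_j(\xi_j-t)_+^2\le n\Lambda^2\|\delta\|^2\le qE_1^2/4 .
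$$

The triangle inequality now gives $E_1\le E_2+\sqrt k(\xi_{qk}-t)_+\le E_2+E_1/2$. Thus $E_1\le2E_2$, a bound that no longer involves $\lambda$.

Let $d_j=\xi_j^2-\xi_{qk}^2$ for $j\le k$. Since $d_j=(\xi_j-\xi_{qk})^2+2\xi_{qk}(\xi_j-\xi_{qk})$ and both terms are nonnegative,

$$
E_2^2\le\sqrt k\|d\|,\qquad 2\xi_{qk}E_2\le\|d\|.
$$

By (4) and $k^{-1}\sum_{j\le k}\log^2(k/j)\le\int_0^1\log^2u\,du=2$, we have $\|d\|\le\Delta\sqrt k(3+\log q)$. Finally, $\sqrt n\|g_T\|\le\sqrt k\,\xi_{qk}+E_2$. Combining these bounds with (10),

$$
2ng^\top\delta\le\frac4\zeta\big(\sqrt k\,\xi_{qk}+E_2\big)E_2\le\frac6\zeta\sqrt k\|d\|\le\frac{6\Delta(3+\log q)}\zeta\,k\le\omega k .
$$

This proves (8), and with it (c).

*(v) The path.* Since $g_{\mathcal A}=0$,

$$
\|\beta^{\rm ora}\|_1\|G\tilde\beta\|_\infty\ge(\beta^{\rm ora})^\top G\beta^{\rm ora}\ge\mu m_\circ\|\beta^{\rm ora}\|_1 .
$$

So $\lambda_1\ge\mu m_\circ>\lambda_+\ge\lambda_K$, and some grid point lies in $[\lambda_+/2,\lambda_+]$. By (a), its state is $\beta^{\rm ora}$. By (b) or (c), that state is selected.

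For Corollary 1, note that $g=O_p(n^{-1/2})$, $m_\circ\to m$ in probability and $\mu\to\lambda_{\min}(M)$. The last assertion of the theorem then applies through (b). ∎

### A.2 Proof of Theorem 2

*(i) An invariance.* Choose a deterministic matrix $[T_1,T_2]$ such that $T_1$ spans $L$ and $[T_1,T_2]^\top\Sigma[T_1,T_2]=I$. Up to constant columns, $X_0[T_1,T_2]$ is a standard Gaussian matrix $[Z_1,Z_2]$. By (B2), $Z_2$ is independent of $(Z_1,\varepsilon)$.

Let $P_1$ project on $V_1=\operatorname{col}[\mathbf 1,Z_1]$. Take the polar decomposition $(I-P_1)Z_2=QJ$, with $Q^\top Q=I_\nu$ and $J\succ0$. Given $(Z_1,\varepsilon)$, the frame $Q$ is uniform in $V_1^\perp$ and independent of $(J,P_1Z_2)$. Replacing $Q$ by $QO$, for a fixed orthogonal $O$, therefore preserves the joint law of the data.

This replacement changes neither $W$ nor $V=V_1\oplus\operatorname{col}Q$. Hence it does not change $u=\mathcal T(V,\varepsilon)$. By (B3), $X(\tilde\beta-\beta_0)$ is the centered version of $u$. Its component in $XL$ is $Xb$, and the remainder is $X(\tilde\beta-\beta^*)=QQ^\top u$. So $b$ and $R$ are unchanged, while $Q^\top u$ becomes $O^\top Q^\top u$. Given $(W,b,R)$, the vector $Q^\top u$ is thus uniform on the sphere of radius $R$ in $\mathbb R^\nu$.

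The matrix $Q^\top X=[0,J][T_1,T_2]^{-1}$ is a function of $W$, because $J^2$ is a Schur complement of $[T_1,T_2]^\top W[T_1,T_2]$. The map $Q^\top XW^{-1/2}$ is an isometry from $\mathcal E$ onto $\mathbb R^\nu$, and it sends $W^{1/2}(\tilde\beta-\beta^*)$ to $Q^\top u$. This proves (a).

*(ii) The pivot.* Condition on $(W,b,R)$. By (a) we may write $W^{1/2}(\tilde\beta-\beta^*)=RU$, where $U=N/\|N\|$ and $N$ is standard Gaussian in $\mathcal E$. Let $\Pi$ project on the span of the columns of $W^{1/2}$ indexed by $\mathcal A$. Since $\beta^*$ is supported on $\mathcal A$,

$$
W^{1/2}(\beta^{\rm ora}-\beta^*)=R\,\Pi U,\qquad W^{1/2}(\tilde\beta-\beta^{\rm ora})=R(I-\Pi)U.\tag{11}
$$

The range of $I-\Pi$ lies in $\mathcal E$ and has dimension $p-s$.

For a row $h$ of $H$, padded with zeros, put $w_h=\Pi W^{-1/2}h$. Since $h\perp L$, we have $w_h\in\mathcal E$ and $h^\top(\beta^{\rm ora}-\beta_0)=R\,w_h^\top U$. The vectors $w_h$ have Gram matrix $HW_{\mathcal{AA}}^{-1}H^\top$ and are orthogonal to the range of $I-\Pi$. The factor $R/\|N\|$ cancels from the statistic, which leaves a ratio of independent normalized $\chi^2_r$ and $\chi^2_{p-s}$ variables. The normal limit follows from $\|N\|^2/\nu\to1$. ∎

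We record three facts about $U$. For a unit vector $w$, Jensen's inequality shows that the even moments of $\sqrt\nu\,w^\top U$ are at most those of a standard normal. Hence

$$
P(\sqrt\nu|w^\top U|>t)\le2e^{-t^2/2}.\tag{12}
$$

If also $w\in\mathcal E$, then

$$
\nu\,\mathrm E(w^\top U)^2=1,\qquad P(\sqrt\nu|w^\top U|<t)\le t.\tag{13}
$$

The last bound holds because the density of $w^\top U$ is at most $\sqrt{\nu/2\pi}$ for $\nu\ge3$. It is immediate for $\nu=1,2$.

### A.3 Spacings of correlated Gaussian scores

**Lemma 1.** *Let $Y\sim N(0,S)$ in $\mathbb R^d$, where the eigenvalues of $S$ lie in $[\mu,\Lambda]$. Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered $|Y_i|$, followed by zeros. For $x\ge1$, with probability at least $1-9(\Lambda/\mu)e^{-x}$,*

$$
Y_{(j)}^2-Y_{(l)}^2\le11\Lambda x\log(el/j)\quad\text{for all }1\le j\le l .
$$

*Proof.* Let $\mathcal N(t)=\#\{i:|Y_i|>t\}$ and $\mathcal M(t)=\mathrm E\mathcal N(t)$. Define $t(y)$ by $\mathcal M(t(y))=y$ for $0<y\le d$, and put $t(y)=0$ for $y>d$. The function $e^{t^2/2}P(|N(0,1)|>t)$ decreases. Hence $\mathcal M(t')\le\mathcal M(t)e^{-(t'^2-t^2)/(2\Lambda)}$ for $t'\ge t\ge0$, and

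$$
t(y)^2-t(y')^2\le2\Lambda\log(y'/y),\qquad 0<y\le y'.\tag{14}
$$

Let $\Omega$ be the correlation matrix of $Y$. By the Schur product theorem, its entrywise powers satisfy $\|\Omega^{\circ r}\|\le\|\Omega\|\le\Lambda/\mu$. Expand each indicator $1\{|Y_i|>t\}$ in orthonormal Hermite polynomials of the standardized $Y_i$, and let $c_r\in\mathbb R^d$ collect the coefficients of degree $r$. Then

$$
\operatorname{Var}\mathcal N(t)=\sum_{r\ge1}c_r^\top\Omega^{\circ r}c_r\le(\Lambda/\mu)\mathcal M(t).
$$

This variance inequality is known; see Guo and Zhang (2022).

Put $D=e^x$ and $y_i=2^iD$ for $i\ge0$. By the Markov and Chebyshev inequalities, outside an event of probability $(1+8\Lambda/\mu)/D$,

$$
\mathcal N(t(1/D))=0,\qquad y_i/2<\mathcal N(t(y_i))<2y_i\quad\text{whenever }y_i\le d .
$$

We claim that these relations imply

$$
t(4Dj)\le Y_{(j)}\le t\big(j/(2D^2)\big)\quad\text{for all }j\ge1.\tag{15}
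$$

For the lower bound, take the smallest $y_i\ge2j$, so that $y_i\le4Dj$. Either $y_i>d$ and $t(4Dj)=0$, or $\mathcal N(t(y_i))>j$.

The upper bound is trivial for $j>d$. For $j<2D$ it follows from $Y_{(1)}\le t(1/D)$. Otherwise take the largest $y_i\le j/2$. Then $y_i>j/4$ and $\mathcal N(t(y_i))<j$, so $Y_{(j)}\le t(j/4)$.

By (14) and (15), $Y_{(j)}^2-Y_{(l)}^2\le2\Lambda\log(8D^3l/j)\le11\Lambda x\log(el/j)$. ∎

### A.4 Proof of Theorem 3

*(i) The design.* The matrix $W$ is Wishart with $n-1$ degrees of freedom. The singular-value bound gives $c\le\mu\le\Lambda\le C$ with probability at least $1-Ce^{-cn}$.

There are at most $(e/\varrho)^{\varrho n}$ sets $T\subset\mathcal Z$ with $|T|\le\varrho p$. For each of them, the smallest eigenvalue of $G$ restricted to $\mathcal A\cup T$ is at least

$$
\lambda_{\min}(\Sigma)\Big\{\sqrt{1-1/n}-\sqrt{s/n}-\sqrt\varrho-2\sqrt{\varrho\log(e/\varrho)}\Big\}_+^2,
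$$

except with probability $2(e/\varrho)^{-2\varrho n}$. Under (6), a small constant $\varrho$ therefore gives (5) with $\zeta=\zeta_0/(2a)$, with probability at least $1-Ce^{-cn}$. Small $n$ is absorbed in $C$. Condition on $(W,b,R)$ with $W$ in these events.

*(ii) The scores.* Let $\mathbf e_j$ be the $j$th coordinate vector. By (11),

$$
\sqrt n\,g_j=R\,w_j^\top U,\qquad \beta^{\rm ora}_j-\beta_j^*=R\,v_j^\top U,
$$

where $w_j=(I-\Pi)G^{1/2}\mathbf e_j$ and $v_j=\Pi W^{-1/2}\mathbf e_j$. Here $\|w_j\|^2\le\Lambda$ and $\|v_j\|^2\le1/(n\mu)$. Apply (12) to $w_j$ for $j\in\mathcal Z$ and to $v_j$ for $j\in\mathcal A$. With probability at least $1-2e^{-x}$,

$$
\|g\|_\infty+\|\beta^{\rm ora}-\beta^*\|_\infty\le C\tau\sqrt{(x+\log p)/n}.\tag{16}
$$

*(iii) The spacings.* The vectors $w_j$, $j\in\mathcal Z$, lie in $\mathcal E$. Their Gram matrix is $S=G_{\mathcal{ZZ}}-G_{\mathcal{ZA}}G_{\mathcal{AA}}^{-1}G_{\mathcal{AZ}}$, whose eigenvalues lie in $[\mu,\Lambda]$. Thus

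$$
\sqrt n\,g_{\mathcal Z}=(R/\|N\|)\,Y,\qquad Y\sim N(0,S).\tag{17}
$$

If $\nu\ge4x$, then $P(\|N\|^2<\nu/4)\le e^{-\nu/4}\le e^{-x}$. Lemma 1 then gives (4) with $\Delta=44\Lambda\tau^2x$, except with probability $Ce^{-x}$. If $\nu<4x$, then $\xi_1^2\le\Lambda R^2\le4\Lambda\tau^2x$, so the same bound holds surely.

*(iv) Conclusion.* Take the constant in the theorem large relative to those above. By (16), $\beta^{\rm ora}$ has the signs of $\beta^*$, $m_\circ\ge m_*/2$, and $\|g\|_\infty/m_\circ$ is smaller than any prescribed constant. This gives $2\lambda_-\le\lambda_+$, $\lambda_K\le\lambda_+$, $\omega\le n\mu m_\circ^2/4$ and the first condition of Theorem 1(c). Under (a), Theorem 1(b) applies by (16). Under (b), Theorem 1(c) applies by steps (i) and (iii). ∎

### A.5 Proof of Proposition 1 and Corollary 2

*(i) Fitted vectors are spread out.* Fix $\gamma'\in(\gamma,1)$. We claim that, for some constant $t_0>0$ and with probability at least $1-Ce^{-cn}$,

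$$
\#\{i:|u_i|\le t_0\|u\|/\sqrt n\}<\gamma'n\quad\text{for all nonzero }u\in V.\tag{18}
$$

This is the standard erasure robustness of Gaussian matrices (Wang 2018). We give the net argument to account for the intercept.

Write $V=\operatorname{col}[\mathbf 1,Z]$ with $Z$ standard Gaussian, and work on the event $\|[\mathbf 1,Z]\|\le4\sqrt n$. If (18) fails, then for some unit vector $\phi$, at least $\gamma'n$ entries of $[\mathbf 1,Z]\phi$ are at most $\epsilon=4t_0$ in absolute value.

Move $\phi$ to the nearest point $\phi'$ of an $\epsilon$-net of the sphere of size at most $(3/\epsilon)^{\gamma n}$. With $h^2=32/(\gamma'-\gamma)$, at most $(\gamma'-\gamma)n/2$ entries change by more than $h\epsilon$. So at least $(\gamma+\gamma')n/2$ entries of $[\mathbf 1,Z]\phi'$ are at most $(h+1)\epsilon$ in absolute value.

For fixed $\phi'$, the entries are i.i.d. $N(\phi_0',1-\phi_0'^2)$. This law gives $[-y,y]$ probability at most $2y$ when $y\le1/4$. The union bound is

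$$
(3/\epsilon)^{\gamma n}\,2^n\{2(h+1)\epsilon\}^{(\gamma+\gamma')n/2},
$$

which is at most $e^{-n}$ for small $\epsilon$. This proves (18).

*(ii) Part (a).* Let $r$ be the residual vector and $u=\varepsilon-r\in V$. Then $\|X(\tilde\beta-\beta_0)\|\le\|u\|$.

For S- and MM-fits, choose $C$ with $\rho_0(1/C)\le b_0-\eta$. Then $\tilde\sigma\le\sigma(\varepsilon)\le CB$. If $\tilde\sigma>0$, both fits satisfy $\sum_i\rho_1(r_i/\tilde\sigma)\le b_0n$. If $\tilde\sigma=0$, at most $b_0n$ residuals are nonzero. In either case at most $b_0n$ residuals exceed $CB$ in absolute value. Hence $|u_i|\le(C+1)B$ for at least $(1-b_0-\eta)n$ indices. Now apply (18) with $\gamma'=1-b_0-\eta$.

The absolute loss and the Huber loss divided by its threshold both differ from $|t|$ by at most $B$. For these fits, therefore, $\|\varepsilon-u\|_1\le\|\varepsilon\|_1+2nB$. With $\mathcal O=\{i:|\varepsilon_i|>B\}$, this implies $\|u\|_1-2\|u_{\mathcal O}\|_1\le4nB$. By (18) with $\gamma'=(1+\gamma)/2$ and Cauchy–Schwarz, the left side is at least

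$$
\{(1-\gamma')t_0-2\sqrt\eta\}\sqrt n\|u\| .
$$

The claim follows for small $\eta_0$.

*(iii) Part (b).* If $\tau=0$, then $\hat\tau=0$. Otherwise, for $j\in\mathcal Z$ we have $\beta_j^*=0$ and $W^{-1/2}\mathbf e_j\in\mathcal E$. The $j$th ratio in (3) thus equals $\tau\sqrt\nu|w^\top U|$ for a unit vector $w\in\mathcal E$.

If $\hat\tau<\tau/t$, at least $p/2-s\ge p/6$ of these ratios are below $\tau/t$. If $\hat\tau>t\tau$, at least $p/6$ of them exceed $t\tau$. By (13) and Markov's inequality, these events have probabilities at most $6/t$ and $6/t^2$.

*(iv) The corollary.* With probability tending to one, part (a) gives $\tau\le C'B$ and $\|b\|\le\|Xb\|/\sqrt{n\mu}\le C'B$. For either choice of $L$, it follows that $\beta^*=t\beta_0$ with $t\in[1/2,3/2]$. Apply Theorem 3 with $x=\min(\log p,\sqrt{a_n})$. By part (b), its bounds on $\omega$ hold with probability tending to one. ∎

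### A.6 Proof of Proposition 2

Since $\log p/n\to0$, the largest entry of $G-vI$ in absolute value tends to zero in probability. As $s$ is fixed, the same holds for $S-vI$. For fixed $y$, the normal tail gives $t(y)^2=\{2+o_p(1)\}v\log p$. By (15) and (17),

$$
n\|g\|_\infty^2=\{2+o_p(1)\}v\tau^2\log p .
$$

By (16), $\|g\|_\infty=o_p(m_\circ)$.

Let $j$ maximize $|g_j|$, and let $\beta$ minimize RSS on $\mathcal A\cup\{j\}$. Then

$$
\beta_j=g_j/S_{jj},\qquad \beta_{\mathcal A}=\beta^{\rm ora}_{\mathcal A}-G_{\mathcal{AA}}^{-1}G_{\mathcal Aj}\beta_j,\qquad z_i=g_i-S_{ij}\beta_j\quad(i\in\mathcal Z).
$$

Fix $\vartheta\in(1,1/(av))$ and set $\lambda=\vartheta|g_j|$. With probability tending to one, every coordinate of $\beta$ in $\mathcal A\cup\{j\}$ exceeds $a\lambda$ in absolute value, and $\|z\|_\infty\le\lambda$. Since $z$ vanishes on $\mathcal A\cup\{j\}$, the vector $\beta$ is stationary at $\lambda$. It has one more slope than the oracle, and its RSS is smaller by $ng_j^2/S_{jj}=\{2+o_p(1)\}\tau^2\log p$. ∎

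### A.7 Proof of Theorem 4

*Part (a).* Write $e-r=\hat t\mathbf 1+Z\delta$, where $Z$ is standard Gaussian and independent of $e$. Since $p/n\to0$, the matrix $[\mathbf 1,Z]^\top[\mathbf 1,Z]/n$ tends to the identity in operator norm. Hence $\hat t=o_p(1)$, $\|\delta\|=o_p(1)$ and $R^2=n\|\delta\|^2\{1+o_p(1)\}$.

Let $\psi_{t,\sigma}$ be the vector with entries $\psi((e_i-t)/\sigma)$. The estimating equations give

$$
Z^\top\psi_{\hat t,\tilde\sigma}=Z^\top\tilde DZ\delta/\tilde\sigma,\qquad \tilde D=\operatorname{diag}\int_0^1\psi'\Big(\frac{e_i-\hat t-w(Z\delta)_i}{\tilde\sigma}\Big)dw.\tag{19}
$$

Consider the left side. Near $(0,\sigma_0)$, the map $(t,\sigma)\mapsto\psi_{t,\sigma}$ is $C\sqrt n$-Lipschitz. The set $\mathcal S$ of differences $\psi_{t,\sigma}-\psi_{0,\sigma_0}$ over an $\epsilon$-neighbourhood thus has radius at most $C\epsilon\sqrt n$. By the Sudakov–Fernique inequality, its Gaussian width obeys the same bound. Chevet's inequality (Vershynin 2018, Section 8.7) gives, conditionally on $e$,

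$$
\mathrm E\sup_{w\in\mathcal S}\|Z^\top w\|\le C\{\sqrt p\,\operatorname{rad}(\mathcal S)+\operatorname{width}(\mathcal S)\}\le C\epsilon\sqrt{np}.
$$

Also, given $e$, the variable $\|Z^\top\psi_{0,\sigma_0}\|^2$ is $\|\psi_{0,\sigma_0}\|^2$ times a $\chi^2_p$ variable. The left side of (19) therefore has squared norm $np\{\mathrm E\psi^2(e_1/\sigma_0)+o_p(1)\}$.

For the right side, let $D=\operatorname{diag}\psi'(e_i/\sigma_0)$. Bernstein's inequality on a $1/4$-net of the sphere, conditionally on $e$, shows that $Z^\top DZ/n-\mathrm E\psi'(e_1/\sigma_0)I\to0$ in operator norm. The derivative $\psi'$ is bounded and almost surely continuous at $e_i/\sigma_0$. Since $\hat t$, $\tilde\sigma-\sigma_0$ and $\|Z\delta\|^2/n$ are $o_p(1)$, only $o_p(n)$ indices have $|\tilde D_{ii}-D_{ii}|>\epsilon$.

By the singular-value bound and a union bound, with probability tending to one all submatrices of $Z$ with at most $\epsilon n$ rows have squared norm at most $Cn\epsilon\log(e/\epsilon)$. Letting $\epsilon\to0$ gives $\|Z^\top(\tilde D-D)Z\|=o_p(n)$. Comparing norms in (19) now yields $n\|\delta\|^2/p\to c_\rho$, which proves (a).

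*Part (b).* We may assume $\mathrm E\varepsilon_1=0$. Let $P$ project on $\operatorname{col}X$, and put $r=(I-P)\varepsilon$. Write $\varphi=-f'/f$ and $D=\operatorname{diag}\varphi'(\varepsilon_i)$, so that $\mathrm E\varphi'(\varepsilon_1)=\mathcal I$.

*Step 1: an information inequality.* By (B3), $v=X(\tilde\beta-\beta_0)$ equals $P\varepsilon$ plus a function of $(P,r)$. For a continuous function $h$ with $|h|\le1$, and for $t\in(0,1]$, set

$$
H=\operatorname{diag}h(r_i),\qquad F=P-tPHP\succeq0 .
$$

Let $\bar v$ be the projection of $v$ on the centered ball of squared radius $p(1/\mathcal I+c)$. Let $\pi_n$ be the probability that $\tau^2>1/\mathcal I+c$.

Given $(P,r)$, the matrix $F$ is constant, and $P\varepsilon$ has a density on $\operatorname{col}X$ with logarithmic gradient $-P\varphi(\varepsilon)$. The Jacobian of the projection on a ball is positive semidefinite, and it is the identity inside the ball. We may integrate by parts on $\operatorname{col}X$, because $\varphi$ is Lipschitz and the errors have finite variance. This gives

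$$
\mathrm E\,\bar v^\top F\varphi(\varepsilon)\ge\mathrm E\operatorname{tr}F-2p\pi_n,\qquad \mathrm E\|F\varphi(\varepsilon)\|^2=\mathrm E\operatorname{tr}(F^2D).
$$

Expand $\mathrm E\|\bar v-F\varphi(\varepsilon)/\mathcal I\|^2\ge0$ and use $\mathrm E\operatorname{tr}(PD)=p\mathcal I$. With $d_j=\varphi'(\varepsilon_j)-\mathcal I$, we obtain

$$
c+\frac{4\pi_n}{\mathcal I}\ge\frac{2t}{p\,\mathcal I^2}\sum_{i,j}\mathrm E\{P_{ij}^2h(r_i)d_j\}-\frac{t^2\|\varphi'\|_\infty}{\mathcal I^2}.\tag{20}
$$

*Step 2: the gain is positive.* The range of $P$ is uniform among $p$-dimensional subspaces of $\mathbf 1^\perp$ and is independent of $\varepsilon$. Concentration of the beta variables $w^\top Pw$, together with polarization, gives $\max_{i,j}|P_{ij}-\gamma_11\{i=j\}|\to0$ in probability.

The $d_j$ are bounded, centered and independent, and $\sum_jP_{ij}^2\le1$. Hence

$$
\mathrm E\Big|\sum_{j\ne i}P_{ij}^2d_j\Big|\le C\Big(\mathrm E\max_{j\ne i}P_{ij}^2\Big)^{1/2}\to0,
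$$

so the off-diagonal terms of (20) vanish in the limit.

Next, $\sum_{j\ne1}P_{1j}^2=P_{11}(1-P_{11})$. By the Lindeberg theorem, $(\varepsilon_1,r_1)$ converges in law to $(\varepsilon_1,r_\infty)$. Here $r_\infty$ is $(1-\gamma_1)\varepsilon_1$ plus an independent centered normal variable with variance $\gamma_1(1-\gamma_1)\operatorname{Var}\varepsilon_1$. By exchangeability, the sum in (20) divided by $p$ tends to $\gamma_1\kappa_0$, where $\kappa_0=\mathrm E\{h(r_\infty)d_1\}$.

Suppose that $\kappa_0$ vanished for all $h=\cos(w\,\cdot)$ and $h=\sin(w\,\cdot)$. Then the Fourier transform of $(\varphi'-\mathcal I)f$ would vanish, so $\varphi'$ would be constant and $f$ would be Gaussian. We can therefore choose $h$ with $\kappa_0>0$.

Take $t=\min(1,\gamma_1\kappa_0/\|\varphi'\|_\infty)$ and $c=t\gamma_1\kappa_0/(2\mathcal I^2)$. The right side of (20) has limit at least $2c$, so $\liminf\pi_n\ge c\,\mathcal I/4$. ∎
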